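# On Filippov Stabilizability of Switched Linear Systems: Conic and Semialgebraic Laws Do Not Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies static switching laws for continuous-time switched linear systems when stability is required of all Filippov solutions. We construct an open set of five-mode systems in $\mathbb R^3$ that are globally exponentially stabilized by a static law, yet are unstable under every conic law and every semialgebraic law. The same holds for every law definable in an o-minimal structure. We also construct an open set of two-mode systems in $\mathbb R^4$ that are exponentially stabilizable but have no conic stabilizing law and no polynomial or analytic control-Lyapunov function. The laws that stabilize these systems are periodic in $\log\|x\|$. We prove that such laws are universal for robust stabilization: a law tolerating errors proportional to $\|x\|$ exists if and only if there is a control-Lyapunov function equal to $\|x\|^2$ times a polynomial in $x/\|x\|$, $\cos(\omega\log\|x\|)$ and $\sin(\omega\log\|x\|)$.

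## I. Introduction

A basic design problem for a continuous-time switched linear system (SLS) is to choose the active mode as a function of the state so that the origin becomes stable. The closed loop is discontinuous, and its trajectories are usually understood in the sense of Filippov.

Standard designs start from a quadratic or piecewise quadratic control-Lyapunov function (CLF) [3]–[5]. The resulting laws are *conic*, meaning constant along rays, and *semialgebraic*, meaning described by finitely many polynomial inequalities. Since the modes are linear, neither property looks restrictive. Homogeneous feedback is known to suffice in discrete time [6], [7] and for sample-and-hold solutions [8]. Homogeneous polynomials are universal Lyapunov functions under arbitrary switching [9].

Lu and Zhang [1] proposed a corresponding statement for Filippov solutions. Their Theorem 4 asserts, among other things, that switching stabilizability, feedback stabilizability in Filippov sense, and the existence of a CLF that is a minimum of finitely many quadratics are equivalent. Such a CLF generates a conic, semialgebraic law. Their definition requires stability of *every* Filippov solution, which is the requirement tied to robustness against measurement noise [10], [11].

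We adopt this definition and prove the following.

1. There is a nonempty open set of five-mode systems in $\mathbb R^3$ that are robustly and globally exponentially stabilizable, but not stabilizable by any conic, semialgebraic or o-minimal law. Individual examples exist in every dimension $n\ge3$.
2. There is a nonempty open set of two-mode systems in $\mathbb R^4$ that are stabilizable in the same strong sense, but have no conic stabilizing law and no o-minimal smooth CLF.
3. Any SLS that is robustly stabilizable near the origin is globally exponentially stabilizable by a law periodic in $\log\|x\|$. Such laws are certified by a finitely parametrized class of CLFs.
4. Switching stabilizability does not imply feedback stabilizability in Filippov sense, so this part of [1, Theorem 4] fails as stated.

The first statement means that every design method producing polyhedral, piecewise quadratic or polynomial switching surfaces fails on an open set of solvable problems. The third identifies a class that is sufficient for the robust problem. The unstable solutions that we find may be non-attractive sliding motions. Our results therefore do not conflict with theorems that discard such motions [2] or use sample-and-hold solutions.

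The closest earlier result is due to Sepulchre and Aeyels [13]. They showed that a homogeneous control-affine system can be stabilizable without being stabilizable by continuous homogeneous feedback. Here the modes are linear and finite in number, and the excluded laws may be discontinuous and need not be homogeneous. For SLSs, Blanchini and Savorgnan [14] showed that convex CLFs are not universal.

Several ideas are borrowed. Our laws use $\log\|x\|$ as a clock, imitating time-varying feedback [15]. The converse theorem uses a cut-and-paste argument like those for two-way automata [16]. The three-dimensional obstruction is in the spirit of Brunella's instability theorem [17], and the four-dimensional one follows Seifert's return-map argument [18]. The fourth statement is an instance of the classical index obstruction [19], [20].

Section II gives the definitions and Section III proves the converse theorem. Section IV constructs and stabilizes the examples. Section V proves the obstructions, and Section VI collects the results.

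**Notations:** The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $\rho(x)=\log\|x\|$. Convex and conic hulls are written $\operatorname{co}$ and $\operatorname{cone}$. For $a,b\in\mathbb R^2$, $a\wedge b=\det[a\ b]$. The imaginary unit is $\mathrm i$.

## II. Stabilizability Definitions

Consider the SLS
$$\dot x=A_{\sigma}x,\qquad x\in\mathbb R^n,\quad \sigma\in\mathcal Q=\{1,\dots,M\}.\tag{1}$$
It is *switching stabilizable* if measurable signals $\sigma$, chosen according to the initial state, drive small states to zero with small overshoot.

For a measurable law $\nu:\mathbb R^n\to\mathcal Q$, let $I_\nu(x)$ be the set of $i$ such that every neighborhood of $x$ meets $\nu^{-1}(i)$ in positive measure. These are the *active modes* at $x$. The set $I_\nu(x)$ is nonempty, and $I_\nu(y)\subset I_\nu(x)$ for $y$ near $x$. The Filippov solutions are the solutions of
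$$\dot x\in\mathcal F_\nu(x)=\operatorname{co}\{A_ix:i\in I_\nu(x)\}.\tag{2}$$

**Definition 1 (Stabilizing Law).** The law $\nu$ is *stabilizing* if the origin is Lyapunov stable for (2) and all solutions starting near it converge to it. If such a law exists, (1) is *feedback stabilizable in Filippov sense*.

**Definition 2 (Robustly Stabilizing Law).** The law $\nu$ is *robustly stabilizing* if, for some $\delta\in(0,1)$, the same properties hold for
$$\dot x\in\operatorname{co}\{A_ix: i\in I_\nu(y),\ \|y-x\|\le\delta\|x\|\}+\delta\|x\|\mathbb B.\tag{3}$$
It is *robustly globally exponentially stabilizing* if all solutions of (3) satisfy $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$ for some $C,\gamma>0$.

**Definition 3 (Classes of Laws).** A law is *conic* if $\nu(\lambda x)=\nu(x)$ for all $\lambda>0$. It is *log-periodic* if this holds for some $\lambda>1$. A law or function is *tame* if its restriction to some ball about the origin is definable in an o-minimal expansion of the real field.

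Semialgebraic functions are tame. So are functions analytic near the origin, and functions obtained from these by finitely many algebraic operations, exponentials, logarithms and comparisons [21], [22].

**Definition 4 (Smooth CLF).** A *smooth CLF* is a continuous, positive definite, radially unbounded function $V$ that is $C^1$ off the origin and satisfies
$$\min_{i\in\mathcal Q}\nabla V(x)\cdot A_ix<0,\qquad x\ne0.\tag{4}$$
For a *local* smooth CLF, the conditions are imposed only near the origin. A smooth CLF is *log-periodic* if $V(\lambda x)=\lambda^2V(x)$ for some $\lambda>1$, and *homogeneous* if this holds for all $\lambda>0$.

**Lemma 1.** *Let $V$ be a local smooth CLF, and let $\nu_V(x)$ be the least minimizing index in (4). Then $\nu_V$ is stabilizing, and it is tame if $V$ is tame. If $V$ is a log-periodic smooth CLF, then $\nu_V$ is log-periodic and robustly globally exponentially stabilizing, and $V$ remains a CLF for all nearby matrices.*

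*Proof.* By continuity, every active mode at $x\neq0$ attains the minimum in (4). Hence $V$ decreases strictly along nonzero solutions. Derivatives of definable functions are definable, which gives tameness.

In the log-periodic case, compactness of $\{1\le\|x\|\le\lambda\}$ shows that $V$ is comparable to $\|x\|^2$ and that the minimum in (4) is at most $-c\|x\|^2$. By uniform continuity of $\nabla V$ on compact shells, this inequality persists with $c/2$ under small perturbations of the matrices, and for all velocities in (3) when $\delta$ is small. ∎

**Lemma 2** ([11], [12], [23]). *If $\nu$ is stabilizing, then (1) has a local smooth CLF. If $\nu$ is also conic, then (1) has a homogeneous smooth CLF.*

*Proof.* The map $\mathcal F_\nu$ is upper semicontinuous with compact convex values. By [11], [12], there is a smooth, proper, positive definite $V$ on the basin of attraction with $\nabla V(x)\cdot v<0$ for all $v\in\mathcal F_\nu(x)$, $x\neq0$.

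For a conic law the basin is $\mathbb R^n$, and $\mathcal F_\nu(sx)=s\mathcal F_\nu(x)$. Following [23], take $\int_0^\infty s^{-3}a(V(sx))\,ds$, where $a$ is smooth, $a=0$ on $[0,1]$, $a'>0$ on $(1,2)$, and $a=1$ on $[2,\infty)$. ∎

**Lemma 3.** *If every initial state has a solution of $\dot x\in\operatorname{co}\{A_ix\}$ tending to zero, then (1) is switching stabilizable.*

*Proof.* Switched trajectories approximate such solutions on finite intervals, by the chattering lemma [24]. So each unit vector is driven to norm below $1/2$ by some signal in finite time. By compactness, finitely many signals suffice. Concatenating them gives uniform exponential decay. ∎

## III. Converse Log-Periodic CLF Theorem

A robustly stabilizing law may behave differently at every scale. We find two scales at which both the feedback and the order of visits to small cells agree, and then repeat the part between them.

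**Theorem 1.** *If (1) has a robustly stabilizing law, then it has a smooth CLF of the form*
$$V(x)=\|x\|^2\,q\!\left(\frac{x}{\|x\|},\ \cos\omega\rho(x),\ \sin\omega\rho(x)\right),\tag{5}$$
*where $\omega>0$ is rational and $q$ is a polynomial with rational coefficients.*

*Proof.* Let $\nu$ and $\delta$ be as in Definition 2. Choose an integer $L\ge\max(1,\max_i\|A_i\|)$.

*Step 1: smoothing.* Lift a fine finite smooth partition of unity from the compact quotient of $\mathbb R^n\setminus\{0\}$ by $x\sim ex$. This gives a partition $\{\chi_l\}$ such that $\|y-x\|\le\delta\|x\|$ whenever $x,y$ lie in the same support. For each $l$, pick a mode $i_l$ that is active at some point of $\operatorname{supp}\chi_l$. Put
$$\alpha_i=\sum_{l:\,i_l=i}\chi_l,\qquad X(x)=\sum_i\alpha_i(x)A_ix.$$
Every solution of $\dot x\in X(x)+\delta\|x\|\mathbb B$ solves (3). The rescaled restrictions of $\alpha$ to the shells $\{|\rho-k|\le2L\}$, $k\in\mathbb Z$, form a finite set. In particular, $X$ is globally Lipschitz. Let $\varphi_t$ be its flow and $\varphi=\varphi_1$.

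*Step 2: an acyclic graph.* There is $\eta>0$ such that $\|y-\varphi(x)\|\le\eta\|\varphi(x)\|$ implies that (3) has a solution from $x$ to $y$ in unit time. Indeed, $\varphi_t(x)+t(y-\varphi(x))$ is such a solution when $\eta$ is small.

Partition each shell $\{k\le\rho<k+1\}$ into finitely many cells, invariantly under $x\mapsto ex$, so that $\|y-x\|\le\eta\|x\|$ within each cell. Draw an arrow $c\to c'$ when $\varphi(c)$ meets $c'$. Every path of arrows is followed by a solution of (3), and every cycle by a periodic solution.

Choose an integer $k_0$ with $\{\rho<k_0\}$ in the basin of attraction of (3). There are no cycles among the cells in this region. They therefore admit a linear order that decreases strictly along arrows.

*Step 3: two matching scales.* Let $W_k$ be the set of cells in $\{k-L\le\rho<k+L\}$. The *pattern* at $k$ consists of $\alpha$ on $\{|\rho-k|\le2L\}$ and the order on $W_k$, both rescaled by $e^{-k}$. There are finitely many patterns, so one recurs as $k\to-\infty$.

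Choose $b<k_0-2L$ with this pattern. By Lyapunov stability, we can choose $a<b-4L$ with the same pattern such that no path leads from $W_a$ to $W_b$.

Put $\lambda=e^{b-a}$. Extend $\alpha$ from $\{a\le\rho<b\}$ by $\tilde\alpha(\lambda x)=\tilde\alpha(x)$. Since the patterns agree, $\tilde\alpha=\alpha$ on $\{a-2L\le\rho\le b+2L\}$, and $\tilde\alpha$ is smooth. Let $\tilde X$ and $\tilde\varphi_t$ be the corresponding field and flow. One time step changes $\rho$ by at most $L$, so $\tilde\varphi_1=\varphi$ on $\{a-L\le\rho\le b+L\}$.

*Step 4: convergence.* Give each window $\lambda^mW_a$, $m\in\mathbb Z$, the order of $W_a$. An orbit of $\tilde\varphi_1$ cannot jump over a window. It cannot stay forever between two adjacent windows, since that would produce a cycle.

Consider the segment between two successive visits to the union of the windows. After rescaling by a power of $\lambda$, it lies in $\{a-L\le\rho<b+L\}$ and so gives a path of arrows. It therefore returns to the same window at a strictly smaller cell, or it reaches the next window toward the origin. Each window has finitely many cells, so every orbit tends to zero.

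*Step 5: the CLF.* By compactness and scaling, every trajectory of $\tilde X$ halves its norm within a uniformly bounded time. Convergence is thus uniformly exponential, and $\|\tilde\varphi_T(x)\|\le\|x\|/2$ for some $T$. Set $V(x)=\int_0^T\|\tilde\varphi_t(x)\|^2dt$. Then $V(\lambda x)=\lambda^2V(x)$ and
$$\nabla V\cdot\tilde X=\|\tilde\varphi_T(x)\|^2-\|x\|^2<0.$$
So $V$ has the form (5) with $\omega=2\pi/(b-a)$ and a smooth $q>0$ on $S^{n-1}\times S^1$. After division by $\|x\|^2$, condition (4) is a strict inequality on this compact manifold, continuous in $\omega$, $q$ and $dq$. It survives a $C^1$ approximation of $q$ by a rational polynomial and a rational approximation of $\omega$. ∎

**Remark 1.** For rational matrices and given $(q,\omega)$, positivity of $q$ and condition (4) are decidable by the Tarski–Seidenberg theorem. Enumerating the pairs $(q,\omega)$ gives a procedure that terminates exactly on the robustly stabilizable systems.

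## IV. Stabilization Along Spirals

We now construct log-periodic CLFs for two families of systems. In both, the CLF is built from a function that is constant along an *expanding* spiral flow.

### A. Five Modes in Dimension Three

**Lemma 4.** *Let $G=I+\Omega$, where $\Omega$ is skew-symmetric and $e^{2\pi\Omega}=I$. Let $\|x_0\|=1$. Suppose that*

- *(a) $Gx$ is interior to $\operatorname{cone}\{A_ix\}$ for every $x\ne0$;*
- *(b) $-Gx\in\operatorname{cone}\{A_ix\}$ for every $x$ on the circle $\{e^{t\Omega}x_0\}$.*

*Then, for large $N$, the function*
$$V(x)=\|x\|^2e^{NF(x)},\qquad F(x)=x_0^Te^{-\rho(x)\Omega}\frac{x}{\|x\|},$$
*is a log-periodic smooth CLF.*

*Proof.* The function $F$ is invariant under $e^{tG}$ and under scaling by $e^{2\pi}$. Thus $\nabla F\cdot Gx=0$ and $\nabla\log V\cdot Gx=2$. In particular, $\nabla V\neq0$ off the origin.

Let $U$ be the open set where $\operatorname{cone}\{A_ix\}=\mathbb R^n$. It is invariant under multiplication by nonzero scalars, and it contains the circle by (a) and (b). On $U$, condition (4) holds because $\nabla V\ne0$.

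The gradient of $F$ can vanish only where $x/\|x\|=\pm e^{\rho(x)\Omega}x_0$, hence only in $U$. Outside $U$ it is a nonzero linear functional that vanishes at an interior point of the cone. It is therefore negative on some $A_ix$. By compactness and scaling, $\min_i\nabla F\cdot A_ix\le-c<0$ for nonzero $x\notin U$. For such $x$,
$$\min_i\nabla\log V\cdot A_ix\le2\max_i\|A_i\|-Nc,$$
which is negative for large $N$. ∎

Define
$$E=\begin{bmatrix}-1&2&0\\-2&-1&0\\0&0&1\end{bmatrix},\quad G=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&1\end{bmatrix},\quad A_5=\begin{bmatrix}-1&1&0\\-1&-1&0\\0&0&2\end{bmatrix}.$$
Let $v_1,\dots,v_4$ be $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. For $k>0$, define
$$A_jx=Gx+kE^{-1}(v_j\times x),\qquad j=1,\dots,4.\tag{6}$$
Direct multiplication gives
$$x^TEGx=x^TEA_jx=\|x\|^2\quad(j\le4),\qquad x^TEA_5x=2x_3^2-x_1^2-x_2^2.\tag{7}$$

**Lemma 5.** *For every $k>0$, the system $\{A_1,\dots,A_5\}$ has the smooth CLF*
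$$V(x)=\|x\|^2\exp\!\left(N\,\frac{x_1\cos\rho(x)+x_2\sin\rho(x)}{\|x\|}\right)\tag{8}$$
*when $N$ is large.*

*Proof.* The tetrahedron $\operatorname{co}\{v_j\}$ contains the ball of radius $1/\sqrt3$. Hence $\operatorname{co}\{A_1x,\dots,A_4x\}$ contains
$$\{Gx+u:\ x^TEu=0,\ \|Eu\|\le k\|x\|/\sqrt3\}.\tag{9}$$
By (7), this is a relative neighborhood of $Gx$ in a plane that misses the origin. This gives (a) of Lemma 4. Since $A_5x=-Gx$ when $x_3=0$, (b) holds with $x_0=(1,0,0)$. ∎

### B. Two Modes in Dimension Four

Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Define the real-linear maps
$$P\psi=(0,\psi_2),\qquad J\psi=(-\bar\psi_2,\bar\psi_1),\qquad H=I+8\mathrm iP,$$
and the two modes
$$A_\pm=\mathrm iI+\epsilon\,\big(H\pm(J+2P)\big).\tag{10}$$

**Lemma 6.** *For small $\epsilon>0$, system (10) has a log-periodic smooth CLF.*

*Proof.* The quotient of $S^3$ by the rotations $e^{\mathrm it}$ is a two-sphere. A diffeomorphism of that sphere moves both critical points of a height function into any given cap. So there is a smooth $e^{\mathrm it}$-invariant function $F_0$ on $S^3$ whose critical points all satisfy $|\xi_1|<1/100$. Put
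$$W(\psi)=\rho(\psi)+NF_0\big(e^{-8\mathrm i\rho(\psi)P}\psi/\|\psi\|\big).$$
With $\lambda=e^{\pi/4}$, we have $W(\lambda\psi)=W(\psi)+\log\lambda$. Also $\nabla W\cdot\mathrm i\psi=0$ and $\nabla W\cdot H\psi=1$. Therefore
$$\min_\pm\nabla W\cdot A_\pm\psi=\epsilon h,\qquad h=1-|b|,\quad b(\psi)=\nabla W(\psi)\cdot(J+2P)\psi.$$

We claim that, for large $N$, the mean of $h$ is negative on every circle $\{e^{\mathrm it}\psi\}$. Let $\xi=\psi/\|\psi\|$. The vectors $\xi,\mathrm i\xi,J\xi,\mathrm iJ\xi$ are orthonormal. Write $\|\psi\|\nabla W(\psi)=\mu\xi+w$, with $w$ in the span of the last two, and let $r=\|w\|$. Since $Je^{\mathrm it}=e^{-\mathrm it}J$,
$$b(e^{\mathrm it}\psi)=r\cos(2t-t_0)+\beta,\qquad\beta=2(\mu\xi+w)\cdot P\xi,$$
for some $t_0$. The mean of $|b|$ is thus at least $\max(|\beta|,r/2)$.

For large $N$, we have $r>2$ wherever $|\xi_1|\ge1/100$. It remains to treat $r\le2$ and $|\xi_1|<1/100$. Since $P\xi=\xi-(\xi_1,0)$, both $|w\cdot P\xi|$ and $|w\cdot\mathrm iP\xi|$ are at most $0.02$. The identity $\nabla W\cdot H\psi=1$ then gives $\mu\ge0.84$. Hence $\beta\ge1.68(1-10^{-4})-0.04>1$, proving the claim.

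Choose a smooth $\tilde h\ge h$, invariant under scaling by $\lambda$, whose circle means $\bar h$ are still negative. By compactness, $\bar h\le-c<0$. Set
$$W_1(\psi)=\frac1{2\pi}\int_0^{2\pi}t\,\tilde h(e^{\mathrm it}\psi)\,dt.$$
Integration by parts gives $\nabla W_1\cdot\mathrm i\psi=\tilde h-\bar h$. Consequently,
$$\min_\pm\nabla(W-\epsilon W_1)\cdot A_\pm\psi\le\epsilon(h-\tilde h+\bar h)+O(\epsilon^2)\le-c\epsilon+O(\epsilon^2),$$
uniformly in $\psi$. Take $V=\exp(2W-2\epsilon W_1)$. ∎

## V. Obstructions to Conic and Tame Laws

### A. Definable Curves

We use the following standard facts [21], [22]. A definable function of one variable is $C^1$ and monotone near $0^+$. Definable families of nonempty sets have definable selections. Definable sets have finite $C^1$ cell decompositions, which can be adapted to finitely many definable functions. The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$.

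A *curve* is a definable map $\gamma:(0,z_1)\to\mathbb R^d$, and we write $\gamma^\bullet(z)=z\gamma'(z)$. *Eventually* means for all sufficiently small $z>0$. The facts above give:

**(P)** A definable set of pairs $(z,\theta)$ containing points with arbitrarily small $z>0$ contains the graph of a curve.

**Lemma 7.** *If a curve $\gamma$ is bounded, then $\gamma^\bullet\to0$. Moreover, for each positive definable function $\delta(z)$ there is a definable $\eta$ with $0<\eta<\delta$ such that, for every curve $\gamma$, if $\|\gamma\|\le\eta$ eventually, then $\|\gamma^\bullet\|<\delta$ eventually.*

*Proof.* Let $h$ be a component of $\gamma$. Near zero, $h'$ is monotone and has constant sign. Hence $|h'|\ge|h'(z)|$ on $[z/2,z]$ or on $[z,2z]$, and
$$z|h'(z)|\le2\operatorname{osc}_{[z/2,2z]}h.$$
A bounded $h$ has a limit at zero, which proves the first claim. For the second, take $\eta(t)=\frac1{5d}\min_{[t/2,2t]}\delta$ for small $t$. ∎

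### B. Instability in Dimension Three

Consider the following open conditions on a system in $\mathbb R^3$.

- **(H1)** $x^TEA_ix>0$ for every $i$ whenever $x_3>0$ and $x_1^2+x_2^2\le x_3^2$.
- **(H2)** Every $A_i$ has a pair of nonreal eigenvalues.

The system of Lemma 5 with $k=1/4$ satisfies both. Condition (H1) follows from (7). The matrix $A_5$ has eigenvalues $2,-1\pm\mathrm i$. The normal matrix $G$ has eigenvalues $1,1\pm\mathrm i$, and $\|A_j-G\|\le\sqrt3/4<1/2$ for $j\le4$. So each $A_j$ has an eigenvalue within $1/2$ of each of $1\pm\mathrm i$.

Write $x=z(\theta,1)$, with $z>0$ and $\theta$ in the closed unit disc $D\subset\mathbb R^2$. Mode $i$ becomes
$$\dot\theta=f_i(\theta),\qquad\dot z=z\,g_i(\theta),$$
with polynomial $f_i,g_i$. At $y=(z,\theta)$, the Filippov velocities are described by
$$\Phi(y)=\operatorname{co}\{(f_i(\theta),g_i(\theta)):i\in I_\nu(y)\}.$$
Let $E_0$ be the upper left $2\times2$ block of $E$. Condition (H1) reads $\theta^TE_0f_i+(1-\|\theta\|^2)g_i>0$. By compactness, there is $\epsilon_0>0$ such that
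$$\theta^TE_0(f-gm)+(1-\|\theta\|^2)g>0\qquad\text{for }(f,g)\in\Phi(y),\ \|m\|<\epsilon_0.\tag{11}$$
In particular,
$$f=gm\ \text{ and }\ \|m\|<\epsilon_0\quad\Longrightarrow\quad g>0.\tag{12}$$

**Lemma 8.** *Assume (H1), fix a law $\nu$ and $z>0$, and let $m:D\to\mathbb R^2$ be continuous with $\|m\|<\epsilon_0$. Then $f=g\,m(\theta)$ for some $\theta\in D$ and some $(f,g)\in\Phi(z,\theta)$.*

*Proof.* Let $U(\theta)=\{f-g\,m(\theta):(f,g)\in\Phi(z,\theta)\}$, and let $\pi$ be the nearest-point projection onto $D$. Apply Kakutani's theorem to $p\mapsto\pi(p)-E_0U(\pi(p))$ on a large disc. This gives $p$ and $u\in U(\theta)$, with $\theta=\pi(p)$, such that $E_0u=\theta-p$. If $\|p\|>1$, then $\|\theta\|=1$ and $\theta^TE_0u<0$, contradicting (11). So $p=\theta$ and $u=0$. ∎

**Theorem 2.** *Under (H1) and (H2), the origin is not Lyapunov stable for (2) if $\nu$ is conic or tame.*

*Proof.* If $\nu$ is conic, apply Lemma 8 with $m=0$. By (12), it gives a solution $e^{gt}x$ with $g>0$ on a ray, which proves instability.

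Suppose now that $\nu$ is tame and the origin is Lyapunov stable. We construct, for one small $z$, a field $m$ that contradicts Lemma 8. We work in $Y=(0,z_0)\times D$ and decrease $z_0$ finitely many times. Curves take values in $D$.

Definable sets with empty interior have measure zero. So mode $i$ is active exactly on the closure of the interior of $\nu^{-1}(i)$, and $\Phi$ is definable.

*Step 1: no curve is a trajectory.* For every curve $\gamma$, eventually
$$f\ne g\,\gamma^\bullet(z)\qquad\text{for all }(f,g)\in\Phi(z,\gamma(z)).\tag{13}$$
Otherwise, there is a continuous definable choice of $(f,g)$ giving equality on some interval $(0,z_1]$. We may assume $g>0$ there, by Lemma 7 and (12). Solving $\dot z=zg(z)$ gives Filippov solutions $z(\gamma(z),1)$ that travel from arbitrarily small $z$ to $z_1$. This contradicts stability.

*Step 2: single modes.* Lemma 8, applied to a constant law with $m=0$, gives a zero $p_i\in D$ of $f_i$. Thus $(p_i,1)$ is an eigenvector of $A_i$. Let $B_i$ be the map induced by $A_i$ on the quotient by this eigenvector, in the coordinate $\theta-p_i$. Then
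$$f_i(\theta)=B_i(\theta-p_i)-g_i(\theta)(\theta-p_i).$$
By (H2), $B_i$ has no real eigenvalue. So there are signs $s_i$ and $c>0$ with
$$s_i(\theta-p_i)\wedge f_i(\theta)\ge c\|\theta-p_i\|^2.\tag{14}$$
Step 1, applied to the constant curve $p_i$, shows that $i\notin I_\nu(z,p_i)$ eventually.

Call $m$ *regular at* $y=(z,\theta)$ if $\|m\|<\epsilon_0$ and
$$s_i(\theta-p_i)\wedge(f_i(\theta)-g_i(\theta)m)>0\qquad\text{for all }i\in I_\nu(y).$$
Regularity is convex in $m$ and open in $(y,m)$.

For every curve $\gamma$, the vector $\gamma^\bullet$ is eventually regular. Indeed, the active set along $\gamma$ is eventually constant, and $\gamma\ne p_i$ for each $i$ in it. With $\xi=(\gamma-p_i)/\|\gamma-p_i\|$, Lemma 7 gives
$$\frac{(\gamma-p_i)\wedge\gamma^\bullet}{\|\gamma-p_i\|^2}=\xi\wedge\xi^\bullet\to0,$$
and (14) applies.

*Step 3: the switching set.* Let $Z\subset Y$ be the set where at least two modes are active. It is closed in $Y$, definable, and of dimension at most two. Decompose it into $C^1$ cells with $z$ as first coordinate. After decreasing $z_0$, every cell projects onto $(0,z_0)$.

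The one-dimensional cells are graphs of curves. Each two-dimensional cell $S$ is a $C^1$ graph over a band $\{a(z)<s<b(z)\}$, where $s$ is one of the two components of $\theta$. For $y=(z,\theta)\in S$, call $m$ *tangent* if $(z,m)\in T_yS$. Define the set of sliding velocities
$$\Sigma(y)=\{(f,g)\in\Phi(y):(zg,f)\in T_yS\}.$$
It is convex, and its graph over $S$ is closed. If $m$ is tangent and $(f,g)\in\Sigma(y)$, then $(0,f-gm)\in T_yS$. Hence $f-gm$ vanishes exactly when its $s$-component $(f-gm)_s$ vanishes.

Refine the decomposition so that, on each $S$, either $\Sigma$ is empty throughout or it has a $C^1$ selection $(f^S,g^S)$. In the latter case, arrange that $g^S>0$ throughout or $g^S\le0$ throughout. Two-dimensional subcells are open in the old cells, so refinement does not change $\Sigma$ on them.

After decreasing $z_0$ again, the one-dimensional cells and the frontiers in $Y$ of the two-dimensional cells form finitely many disjoint graphs of $C^1$ curves $w_l$. Call their points *vertices*. Near any other point of $Z$, the set $Z$ coincides with one two-dimensional cell.

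*Step 4: sliding has a preferred side.* We claim that each $S$ has a sign $\kappa_S$ such that every curve $\gamma$ with graph in $S$ eventually satisfies
$$\kappa_S(f-g\gamma^\bullet)_s>0\qquad\text{for all }(f,g)\in\Sigma(z,\gamma(z)).\tag{15}$$
Assume $\Sigma$ is nonempty. By (13) and convexity, each curve has such a sign, namely the eventual sign of $(f^S-g^S\gamma^\bullet)_s$. Suppose two curves have opposite signs.

If $g^S\le0$, consider all pairs $(y,m)$ with $y\in S$, $z<z_1$, and $m$ tangent with $\|m\|<\epsilon_0$. For small $z_1$, every such $y$ occurs, by (P) and Lemma 7. The fibers are convex and have local continuous sections, and the base is connected. So the set of pairs is connected. The function $(f^S-g^Sm)_s$ takes both signs on it but has no zero, by (12). This is impossible.

If $g^S>0$, the selection defines the scalar equation $z\,ds/dz=f^S_s/g^S$. On some interval $(0,z_1]$, the two curves are disjoint and solutions cross them strictly in opposite directions. The closed strip between them is therefore invariant either for increasing $z$ or for decreasing $z$. In both cases, for every $z'\in(0,z_1)$, some solution stays in the strip over $[z',z_1]$. After a time change, it is a Filippov solution traveling from $z'$ to $z_1$. This contradicts stability and proves the claim.

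*Step 5: admissible vectors.* For a nonvertex point $y\notin Z$, let $\mathcal M(y)$ be the set of regular vectors. For a nonvertex point $y\in S$, let $\mathcal M(y)$ consist of the regular tangent vectors $m$ with $\kappa_S(f-gm)_s>0$ on $\Sigma(y)$. These sets are convex, depend definably on $y$, and have three properties.

1. If $m\in\mathcal M(y)$, then $f\neq gm$ for all $(f,g)\in\Phi(y)$. Off $Z$, this follows from regularity. On $S$, equality would put $(f,g)$ in $\Sigma(y)$.
2. Every $m\in\mathcal M(y)$ extends to a continuous selection of $\mathcal M$ near $y$. Extend it continuously, keeping it tangent along $S$ if $y\in S$. The remaining conditions are open.
3. If a curve $\gamma$ eventually avoids the vertices, then $\gamma^\bullet\in\mathcal M(z,\gamma(z))$ eventually. Its graph eventually lies off $Z$ or in one cell, so Steps 2 and 4 apply.

By property 3 and (P), eventually $\mathcal M(z,\theta)\neq\emptyset$ at every nonvertex point.

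*Step 6: gluing at the vertices.* By (13) and upper semicontinuity, there is a positive definable $\delta(z)$ with the following properties for small $z$. The discs of radius $\delta(z)$ about the points $w_l(z)$ are disjoint. The open discs $\Delta_l$ of radius $\delta(z)$ about $w_l^\bullet(z)$ lie in $\{\|m\|<\epsilon_0\}$. Finally,
$$f\ne gm\quad\text{if }\|\theta-w_l(z)\|\le\delta(z),\ m\in\Delta_l,\ (f,g)\in\Phi(z,\theta).\tag{16}$$

Take $\eta$ from Lemma 7. Eventually, $\mathcal M(z,\theta)\cap\Delta_l\ne\emptyset$ for all $\theta\in D$ with $\|\theta-w_l(z)\|=\eta(z)$. Otherwise (P) gives a curve $\gamma$ of exceptional points. But $\gamma^\bullet$ eventually lies in $\mathcal M$ by property 3, and in $\Delta_l$ by Lemma 7 applied to $\gamma-w_l$.

Fix a small $z$ and define
$$\mathcal N(\theta)=\begin{cases}\Delta_l,&\|\theta-w_l(z)\|<\eta(z),\\ \Delta_l\cap\mathcal M(z,\theta),&\|\theta-w_l(z)\|=\eta(z),\\ \mathcal M(z,\theta),&\text{elsewhere in }D.\end{cases}$$
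These sets are nonempty and convex. By property 2, they have local continuous selections. A partition of unity gives a continuous selection $m$ on $D$. By property 1 and (16), this field contradicts Lemma 8. ∎

### C. The Two-Mode System

**Theorem 3.** *For small $\epsilon>0$, no pair of matrices within distance $\epsilon^2$ of (10) has a conic stabilizing law or a tame local smooth CLF.*

*Proof.* By Lemma 2, it suffices to exclude local smooth CLFs $V$ that are homogeneous or tame. Both kinds have the following property:

**(R)** For all sufficiently small $x\ne0$, some $y$ satisfies $\|y-x\|<\epsilon\|x\|$ and $\nabla V(x)\cdot y>0$.

If $V$ is homogeneous, take $y=x$. If $V$ is tame and (R) fails, then (P) gives a curve $x(r)$ of exceptional points with $\|x(r)\|=r$. Lemma 7, applied to $x(r)/r$, gives $rx'(r)=x(r)+o(r)$. The positive definable function $V(x(r))$ tends to zero, so its derivative is eventually positive. Then $y=rx'(r)$ contradicts the choice of the curve.

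Partitions of unity now give two smooth vector fields on a punctured ball. The first is a convex combination of the modes with weights $(1\pm u(\psi))/2$, where $|u|\le1$, and $V$ decreases strictly along its flow $\varphi_t$. The second, $R$, satisfies $\|R(\psi)-\psi\|\le\epsilon\|\psi\|$, and $V$ increases strictly along its flow $\chi_s$.

Fix a small $r>0$. For complex $\zeta,\theta$ with $|\zeta|\le1/2$ and $|\theta|\le1/4$, put
$$x=r(1,\theta),\qquad T=2\pi(1+\epsilon\operatorname{Im}\zeta),\qquad s=2\pi\epsilon(1-\operatorname{Re}\zeta)>0.$$
Variation of constants gives
$$\varphi_T(x)=e^{\mathrm iT}\big[x+2\pi\epsilon(Hx+\hat uJx+2u_0Px)\big]+O(\epsilon^2r).$$
Here $u_0$ and $\hat u$ are the means over $[0,2\pi]$ of $u(\varphi_t(x))$ and $e^{-2\mathrm it}u(\varphi_t(x))$. Both have modulus at most one. Also $\chi_s(x)=(1+s)x+O(\epsilon^2r)$. The error constants are independent of $u$, $R$ and $r$. Hence
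$$(d_1,d_2):=\frac{\varphi_T(x)-\chi_s(x)}{2\pi\epsilon r}=\big(\zeta-\hat u\bar\theta,\ \ 8\mathrm i\theta+\zeta\theta+\hat u+2u_0\theta\big)+O(\epsilon).$$
For small $\epsilon$, it follows that
$$|\zeta-d_1|\le\tfrac14+O(\epsilon)<\tfrac12,\qquad\Big|\theta-\frac{d_2}{8\mathrm i}\Big|\le\tfrac{13}{64}+O(\epsilon)<\tfrac14.$$
Brouwer's theorem, applied to $(\zeta,\theta)\mapsto(\zeta-d_1,\ \theta-d_2/(8\mathrm i))$, gives a point with $\varphi_T(x)=\chi_s(x)$. This contradicts $V(\varphi_T(x))<V(x)<V(\chi_s(x))$. ∎

### D. A System with No Stabilizing Law

**Lemma 9.** *The four-mode system (6) with $k=9$ is switching stabilizable but not feedback stabilizable in Filippov sense.*

*Proof.* On the plane $x_3=0$, the vector $u=-x-Gx$ satisfies $x^TEu=0$ and $\|Eu\|=5\|x\|<9\|x\|/\sqrt3$. By (9), $-x$ is a convex combination of the mode velocities there.

To reach this plane, let $h=x_3/\|x\|$. Off the $x_3$-axis, $\nabla h\ne0$ and $\nabla h\cdot Gx=0$. Since $E^Tx\cdot Gx>0$, the orthogonal projection $\Pi\nabla h$ of $\nabla h$ onto $(E^Tx)^\perp$ is nonzero. In (9), take $u=-c\operatorname{sign}(h)\|x\|^2\Pi\nabla h$ with small $c>0$. By compactness, $|h|$ then decreases at a rate bounded away from zero until the plane is reached. A state on the axis is first moved off it by any one mode. Lemma 3 gives switching stabilizability.

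Suppose there were a stabilizing law. Lemma 2 and a partition of unity would give a locally asymptotically stable field $X(x)\in\operatorname{co}\{A_jx\}$, smooth off the origin. Its index would be $(-1)^3=-1$ [19, Theorem 52.1]. But $E^Tx\cdot X(x)=\|x\|^2$ by (7). So $X$ has the index of $E^Tx$, which is $\operatorname{sign}\det E=1$. ∎

## VI. Characterization and Separation of the Stabilizability Notions

**Theorem 4.**

*A. For every system (1), the following statements are equivalent:*

- *i) It has a robustly stabilizing law.*
- *ii) It has a log-periodic law that is robustly globally exponentially stabilizing.*
- *iii) It has a smooth CLF of the form (5).*

*B. There is a nonempty open set of five-mode systems in $\mathbb R^3$ that satisfy i)–iii), but whose origin is unstable under every conic law and every tame law. These systems have no tame local smooth CLF. Five-mode systems with these properties exist in every dimension $n\ge3$.*

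*C. There is a nonempty open set of two-mode systems in $\mathbb R^4$ that satisfy i)–iii), but have no conic stabilizing law and no tame local smooth CLF.*

*D. There is a switching stabilizable four-mode system in $\mathbb R^3$ that is not feedback stabilizable in Filippov sense.*

*Proof.* In A, i) ⇒ iii) is Theorem 1, iii) ⇒ ii) is Lemma 1, and ii) ⇒ i) is immediate.

For B, take the system of Lemma 5 with $k=1/4$. The CLF (8) and conditions (H1), (H2) persist under small perturbations. Lemma 1 and Theorem 2 give the claims in $\mathbb R^3$.

For $n>3$, use the modes $\operatorname{diag}(A_i,-I)$ and the CLF $V(x)+\|y\|^2$. Given a conic or tame law $\nu$ on $\mathbb R^n$, define $\nu'(x)=\min I_\nu(x,0)$ on $\mathbb R^3$. This law is conic or tame, respectively, and $I_{\nu'}(x)\subset I_\nu(x,0)$. Its escaping solutions therefore give escaping solutions for $\nu$ in the subspace $y=0$.

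Part C follows from Lemmas 1 and 6 and Theorem 3. Part D is Lemma 9. ∎

Together with Lemmas 1–3, Theorem 4 gives the following relations among the notions.

$$\begin{array}{ccccc}
\text{conic stabilizing law}&\underset{\not\Leftarrow}{\Rightarrow}&\text{robustly stabilizing law}&\Leftrightarrow&\text{CLF of the form (5)}\\[2mm]
&&\Downarrow&&\\[1mm]
&&\text{stabilizing law}&\underset{\not\Leftarrow}{\Rightarrow}&\text{switching stabilizable}
\end{array}$$

## VII. Conclusion

When all Filippov solutions must be stable, a switched linear system can require a law that is neither conic nor semialgebraic, and this persists under perturbation of the matrices. For robust stabilization, one periodic dependence on $\log\|x\|$ is always enough, and the functions (5) form a necessary and sufficient class of CLFs.

Three questions are not settled here. We do not know whether every system with a stabilizing law has a robustly stabilizing one. For the two-mode example, we exclude conic laws and tame smooth CLFs, but not all tame laws. The planar case of part B is not treated.
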